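# Nonpositively curved exponential families: a splitting theorem and the maximality of beta distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histograms can be averaged and clustered through fitted beta distributions, whose Fisher geometry is negatively curved. In this paper, we ask which richer models keep a nonpositive curvature. We consider analytic exponential families whose statistic embeds an $n$-dimensional sample space as a closed submanifold with no line in its convex hull. We show that nonpositive curvature forces such a family to be a product of independent families, each with exactly one more parameter than the dimension of its sample space. Conversely, all these products are nonpositively curved at high concentration. Nonpositive curvature therefore allows at most $2n$ parameters, and negative curvature exactly $n+1$. We also determine all smooth exponential extensions of the Dirichlet family that have nonpositive curvature: they are the Dirichlet-tree families. In particular, the beta family admits no proper extension of this kind.

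## 1. Introduction

The Fisher information turns a parametric statistical model into a Riemannian manifold (Rao, 1945; Čencov, 1982), in which distributions can be compared, interpolated and averaged. How well these operations behave depends on the sign of the curvature. The most favorable case is that of a Hadamard manifold, meaning complete, simply connected and nonpositively curved. There, every finite sample has a single Fréchet mean (Karcher, 1977).

This sign has mostly been studied one family at a time. It is negative for univariate normal distributions (Atkinson and Mitchell, 1981), gamma distributions (Lauritzen, 1987), beta distributions (Le Brigant et al., 2020) and Dirichlet distributions (Le Brigant et al., 2021). Both signs occur for multivariate normal distributions (Skovgaard, 1984). For general exponential families, Cortés Oyarce and Petrache (2026) give sharp curvature bounds in terms of skewness, and show that any real number can occur as a sectional curvature. We are not aware of an earlier result that deduces the structure of a model from the sign of its sectional curvature.

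Our starting point is the work of Le Brigant et al. (2020), who represent medical histograms in the beta manifold and use its negative curvature to justify K-means clustering. This representation retains only two numbers per histogram. One would like a more flexible model with the same geometric guarantee.

In this work, we show that this guarantee is very restrictive. In Section 2, we prove that for a large class of exponential families, nonpositive curvature forces the sample space, the statistic and the reference measure to split as products. Each factor is carried by a hypersurface, as the beta and Dirichlet families are. The argument takes place where the distributions concentrate near a point.

In Section 3, we apply this to data on an interval, on a simplex and on compact manifolds. On the simplex we obtain a complete and finite list of the nonpositively curved smooth extensions of the Dirichlet family. Proofs are given in the appendices.

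## 2. Fisher geometry of exponential families

### 2.1 The Fisher information metric

Let $X$ be a manifold without boundary of dimension $n\ge1$, let $\nu$ be a measure on $X$ with smooth positive density, and let $T:X\to\mathbb R^d$ be measurable. We assume that $1,T_1,\dots,T_d$ are linearly independent modulo null functions, and denote their span by $V$. The associated exponential family is
$$p_\theta=e^{\langle\theta,T\rangle-\varphi(\theta)}\nu,\qquad \varphi(\theta)=\log\int e^{\langle\theta,T\rangle}d\nu .$$
The parameter ranges over the interior $\Theta$ of $\{\varphi<\infty\}$, assumed nonempty. The Fisher metric is $g=D^2\varphi$.

The tangent space at $\theta$ is identified with the centered elements of $V$, equipped with the scalar product of $L^2(p_\theta)$. Let $P$ be the orthogonal projection onto this space, and set
$$Q(u,v)=\|P(uv)\|^2-\langle P(u^2),P(v^2)\rangle . \tag{1}$$
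For orthonormal $u,v$, the sectional curvature of their plane is $Q(u,v)/4$. This is the classical formula for a Hessian metric (Amari, 1985; Totaro, 2004), written using $D^3\varphi(u,v,w)=E[uvw]$. Thus the curvature is nonpositive at $\theta$ if and only if $Q\le0$.

A basic example is the isotropic normal family $\mathcal N(\mu,\sigma^2I)$ on $\mathbb R^n$. Its metric $(|d\mu|^2+2n\,d\sigma^2)/\sigma^2$ has constant curvature $-1/(2n)$.

### 2.2 Peaks and Gaussian limits

We call $x_0\in X$ a *peak* if some $f\in V$ is smooth near $x_0$, has a nondegenerate maximum there, and satisfies $\sup_{X\setminus O}f<f(x_0)$ for every neighborhood $O$ of $x_0$. Write $f=\langle\eta,T\rangle+\text{const}$. Since $f$ is bounded above, the ray $\theta+t\eta$, $t\ge0$, stays in $\Theta$ for every $\theta\in\Theta$. We call it a *concentrating ray*.

The family is *nonpositively curved at high concentration* if, on each concentrating ray, all sectional curvatures are nonpositive for $t$ large enough. This holds in particular if $(\Theta,g)$ has nonpositive curvature.

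Where $T$ is smooth, let $V^{(k)}(x)$ be the space of $v\in V$ whose derivatives of order less than $k$ vanish at $x$. A point is *regular* if, near it, $T$ is smooth and the dimensions of $V^{(k)}(x)$, $k\le d+2$, are constant. By semicontinuity, regular points are open and dense in any open set where $T$ is smooth.

At a regular peak $x_0$, choose centered coordinates in which the Hessian of $f$ is $-I$. Let $W_k$ be the space of Taylor terms of degree $k$ of the elements of $V^{(k)}(x_0)$, seen as polynomials in $z\in\mathbb R^n$, and let $W=\bigoplus_k W_k$. Define $Q_W$ by (1), with $W$ in place of $V$ and the standard Gaussian measure in place of $p_\theta$.

**Proposition 1.** *The space $W$ contains $|z|^2$, is closed under differentiation, and has the same dimension as the space of germs at $x_0$ of elements of $V$.*

*Along a concentrating ray defined by $f$, there are linear maps from the centered elements of $W$ to the tangent spaces, under which $g$ and $Q$ converge to the Gaussian scalar product and to $Q_W$. They are isomorphisms if no nonzero element of $V$ vanishes near $x_0$.*

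Closure under differentiation is a classical property of the higher fundamental forms of a submanifold (Griffiths and Harris, 1979), and the convergence is an instance of Laplace's method. Very few of these limits are nonpositively curved.

**Proposition 2.** *Let $W$ be a finite-dimensional graded space of polynomials that contains $|z|^2$ and is closed under differentiation. Then $Q_W\le0$ if and only if there is an orthogonal decomposition $z=(z^1,\dots,z^r)$ of $\mathbb R^n$ such that*
$$W=\operatorname{span}\{1,\ z_1,\dots,z_n,\ |z^1|^2,\dots,|z^r|^2\}.$$

### 2.3 Nonpositive curvature and splitting

The limits allowed by Proposition 2 are products of hyperbolic spaces. If $r\ge2$, they contain flat planes, spanned by vectors of two different factors. The sign of the curvature near such a plane is decided by the next terms of the Laplace expansion. We will see that these terms take both signs unless they vanish. Their vanishing forces first the statistics to split, and then the measure.

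**Proposition 3.** *Assume that the family is nonpositively curved at high concentration, and let $U$ be an open set of regular peaks. Around each point of $U$ there are coordinates $x=(x^1,\dots,x^r)$, with $x^j\in\mathbb R^{n_j}$ and $n_j\ge1$, in which the restriction of $V$ is*
$$\operatorname{span}\{1,\ x_1,\dots,x_n,\ q_1(x^1),\dots,q_r(x^r)\}.$$
*Each $q_j$ has positive definite Hessian in $x^j$, and the density of $\nu$ is a product of functions of the individual $x^j$.*

To obtain a global statement, call the family *embedded* if:

- $X$ is connected and real-analytic, and $\nu$ has an analytic density;
- $T$ is a proper analytic embedding;
- the closed convex hull of $T(X)$ contains no line.

The multivariate normal family is embedded. For compact $X$, properness and the last condition are automatic. An embedded family with $d=n+1$ will be called a *hypersurface family*. Examples are the univariate normal, gamma, inverse Gaussian, beta, Dirichlet and von Mises–Fisher families.

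**Theorem 1.** *For an embedded exponential family, the following are equivalent.*

*(a) It is nonpositively curved at high concentration.*

*(b) It is a product of hypersurface families. That is, in suitable linear coordinates $\mathbb R^d=\mathbb R^{n_1+1}\times\dots\times\mathbb R^{n_r+1}$,*
$$T(X)=M_1\times\dots\times M_r,\qquad T_*\nu=\nu_1\otimes\dots\otimes\nu_r,$$
*where each $(M_j,\nu_j)$ generates a hypersurface family.*

*In that case $(\Theta,g)$ is the Riemannian product of the factors. Along any concentrating ray, all sectional curvatures of the $j$-th factor tend to $-1/(2n_j)$.*

Since $d=n+r$ with $1\le r\le n$, and since a nontrivial product contains flat planes, we obtain the following.

**Corollary 1.** *An embedded family with nonpositive curvature is a product of $d-n$ hypersurface families, and $d\le2n$. If its curvature is negative, then $d=n+1$.*

The bound is attained by products of $n$ beta families. It fails without an assumption on $T$. Centered normal distributions form a nonpositively curved family of dimension $n(n+1)/2$, but their only peak is the origin, where $T(x)=xx^\top$ is singular.

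The last assertion of Theorem 1 extends to all hypersurface families the limit $-1/2$ found for beta distributions by Le Brigant et al. (2021); see also Cortés Oyarce and Petrache (2026). A related hyperbolic limit was obtained for a rotating gas by Pierard de Maujouy (2024).

## 3. Applications to the choice of a model

### 3.1 Histograms of bounded measurements

Let $n=1$, and consider a regular peak at which the germs of $V$ form a space of dimension at least $4$. By Proposition 1, $W$ contains all polynomials of degree at most $3$. The orthonormal Hermite polynomials satisfy
$$h_1^2=1+\sqrt2\,h_2,\qquad h_1h_2=\sqrt2\,h_1+\sqrt3\,h_3,\qquad h_2^2=1+2\sqrt2\,h_2+\sqrt6\,h_4 . \tag{2}$$
Hence $Q_W(h_1,h_2)=5-4=1$, and some sectional curvature tends to $+1/4$.

If $V$ contains the beta statistics $\log x$ and $\log(1-x)$, every point of $(0,1)$ is a peak. Adding a nonconstant polynomial or continuous spline to these statistics therefore turns the limit $-1/2$ into $+1/4$.

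For joint histograms on $(0,1)^n$, independent beta marginals already use the $2n$ parameters allowed by Proposition 3. No analytic statistic modeling dependence can be added without creating positive curvature.

### 3.2 Compositional data

Let $X$ be the open simplex $\{x_i>0,\ x_0+\dots+x_n=1\}$ and let $\nu$ be the Lebesgue measure. A *smooth extension* of the Dirichlet family is an exponential family for which $T$ is smooth and $V$ contains $\log x_0,\dots,\log x_n$. We do not require it to be embedded.

A *tree* $\mathcal T$ is a collection of nonempty subsets of $\{0,\dots,n\}$, any two of them nested or disjoint, that contains the full set and the singletons. The children of $S\in\mathcal T$ are its maximal proper subsets in $\mathcal T$. Writing $x_A=\sum_{i\in A}x_i$, set
$$V_{\mathcal T}=\operatorname{span}\{1,\ \log x_A: A\in\mathcal T\}.$$
This defines the Dirichlet-tree family (Dennis, 1991; Minka, 1999), in which each mass $x_S$ is shared among the children of $S$ by an independent Dirichlet draw. It includes the generalized Dirichlet family of Connor and Mosimann (1969) as a special case.

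**Theorem 2.** *For a smooth extension of the Dirichlet family, the following are equivalent.*

*(a) It is nonpositively curved at high concentration.*

*(b) $(\Theta,g)$ is a Hadamard manifold.*

*(c) $V=V_{\mathcal T}$ for some tree $\mathcal T$.*

*In particular, every proper smooth extension of the beta family has a plane of positive curvature.*

For three proportions, for instance, there are exactly four such models: the Dirichlet family and the three Connor–Mosimann families.

### 3.3 Directions and shapes

A sphere is not a product of closed manifolds of positive dimension. By Corollary 1, every proper analytic extension of the von Mises–Fisher family, such as the Fisher–Bingham family, has a plane of positive curvature.

A product of compact hypersurfaces is orientable and has a stably trivial tangent bundle. Hence no embedded family on $\mathbb{RP}^2$, the space of axes, is nonpositively curved. The same holds on $\mathbb{CP}^m$ for $m\ge2$, whose first Pontryagin class is nonzero. These are the shape spaces of four or more planar landmarks (Kendall, 1984).

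## 4. Conclusion

We have shown that a nonpositively curved embedded exponential family splits into independent hypersurface families. The beta representation of histograms therefore cannot be refined by smooth statistics while remaining a Hadamard manifold. On the simplex, the possible refinements are exactly those given by a tree.

Two questions are left open. We have not determined which hypersurface families remain negatively curved far from high concentration. Moreover, positive curvature removes the usual guarantee that Fréchet means are unique, but does not by itself produce a sample with several means.

## Appendix A. Proof of Proposition 1

Near $x_0$, the spaces $V^{(k)}(x)$, $k\le d+2$, form smooth vector bundles. For $k\ge1$, extend $v\in V^{(k)}(x_0)$ to a section $x\mapsto v_x$, and let $\dot v\in V$ be its derivative at $x_0$ in a direction $e$. Differentiating $(\partial^\alpha v_x)(x)=0$ gives
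$$\partial^\alpha\dot v(x_0)=-\partial_e\partial^\alpha v(x_0),\qquad|\alpha|<k .$$
Hence $\dot v\in V^{(k-1)}(x_0)$ and $\partial_eW_k\subset W_{k-1}$.

Since $\dim V=d+1$, we have $W_k=0$ for some $1\le k\le d+1$. Then $V^{(k)}=V^{(k+1)}$ near $x_0$. By the same computation, this bundle contains the derivatives of its sections. It is therefore a fixed subspace $V^\infty$, whose elements vanish on a neighborhood $O$ of $x_0$. This proves the assertions about $W$, the polynomial $|z|^2$ being provided by $f$.

Choose $v_0=1,v_1,\dots,v_m\in V$ whose leading Taylor terms $w_a$, of degrees $k_a$, form a basis of $W$. They span a complement of $V^\infty$. Set $\varepsilon=t^{-1/2}$ and $v_a^\varepsilon=\varepsilon^{-k_a}v_a$, and normalize $f(x_0)=0$. The distribution at time $t$ is proportional to $e^{tf}p_\theta$.

Shrink $O$ so that $f\le-|x|^2/4$ and $|v_a|\le C|x|^{k_a}$ on $O$. Outside $O$ we have $f\le-c<0$, and all polynomials in $T$ are $p_\theta$-integrable. Thus, for any fixed polynomial $R$ in the $v_a^\varepsilon$,
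$$E\big[R^2\,\mathbf 1_{X\setminus O}\big]=O(\varepsilon^\infty), \tag{3}$$
meaning $O(\varepsilon^N)$ for every $N$. On $O$, substitute $x=\varepsilon z$. By dominated convergence, all joint moments of the $v_a^\varepsilon$ tend to the Gaussian moments of the $w_a$. In particular, their Gram matrix has an invertible limit.

If $w\in V^\infty$ has norm one, then $E[wR]=O(\varepsilon^\infty)$ by (3) and the Cauchy–Schwarz inequality. Complete the $v_a^\varepsilon$ by an orthonormal basis of $V^\infty$. The Gram matrix is then block diagonal up to $O(\varepsilon^\infty)$. So, on the centered $v_a^\varepsilon$, discarding $V^\infty$ from the projection in (1) changes $Q$ by $O(\varepsilon^\infty)$. What remains is a continuous function of the second and third cumulants of the $v_a^\varepsilon$. The maps $w_a-Ew_a\mapsto v_a^\varepsilon-Ev_a^\varepsilon$ therefore have the required properties. ∎

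## Appendix B. Proof of Proposition 2

The stated spaces correspond to products of isotropic normal families, so they satisfy $Q_W\le0$. Conversely, assume $Q_W\le0$.

The space $W$ contains all affine functions. It is stable under $e^{-\Delta/2}$, which sends homogeneous polynomials of degree $k$ to Hermite polynomials of degree $k$. Hence $W$ is the orthogonal sum of the spaces $e^{-\Delta/2}W_k$, and $P$ preserves the Hermite degree.

**Degree two.** Let $L\ni I$ be the space of symmetric matrices $A$ such that $\langle Az,z\rangle\in W_2$. Let $\Pi$ be the orthogonal projection onto $L$ for the trace scalar product. The variance of $\langle Az,z\rangle$ is $2\operatorname{tr}A^2$. So, with $a\odot b=(ab^\top+ba^\top)/2$, the inequality $Q_W(\langle a,z\rangle,\langle b,z\rangle)\le0$ reads
$$|\Pi(a\odot b)|^2\le\langle\Pi(aa^\top),\Pi(bb^\top)\rangle=\langle\Pi(aa^\top)b,b\rangle . \tag{4}$$
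In particular, $\Pi$ preserves positive semidefiniteness. It also fixes $I$ and preserves the trace.

We now use Kadison's inequality (Kadison, 1952), as in Effros and Størmer (1979). If $A\in L$ has spectral decomposition $\sum\lambda_iF_i$, then
$$\Pi(A^2)-A^2=\sum_i(\lambda_iI-A)\,\Pi(F_i)\,(\lambda_iI-A)$$
is positive semidefinite with zero trace. Thus $A^2\in L$. It follows that $L$ is closed under symmetrized products and contains the spectral projections of its elements.

Write $I=E_1+\dots+E_r$, where the $E_j\in L$ are nonzero, mutually orthogonal projections and $r$ is maximal. Call their ranges the blocks, and denote their dimensions by $n_j$.

If $a$ lies in block $j$, then $\langle\Pi(aa^\top),I-E_j\rangle=0$, so the positive semidefinite matrix $\Pi(aa^\top)$ is supported on block $j$. By (4), $\Pi(a\odot b)=0$ whenever $a$ and $b$ lie in different blocks. Every $A\in L$ is therefore block diagonal, and $E_jA\in L$. By maximality of $r$, $A$ is scalar on each block. Hence $W_2$ is spanned by the $|z^j|^2$.

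**Higher degrees.** For $k\ge2$, all derivatives of order $k-2$ of an element of $W_k$ lie in $W_2$. Thus every element of $W$ is a sum of functions of single blocks.

For $c\in W_3$, we have on each block $D^3c(a,b,b')=\lambda(a)\langle b,b'\rangle$ for some linear form $\lambda$. By symmetry $\lambda(a)b=\lambda(b)a$, so $\lambda=0$ unless the block has dimension one. Writing $h_k^j=h_k(z^j)$ for one-dimensional blocks, we get $e^{-\Delta/2}W_3\subset\operatorname{span}\{h_3^j\}$.

For two different one-dimensional blocks, take $u=h_1^j+sh_2^j$ and $v=h_1^k+s'h_2^k$. The product $uv$ is orthogonal to all functions of a single block, so $P(uv)=0$. By (2),
$$Q_W(u,v)=-12ss'\langle Ph_3^j,h_3^k\rangle-6s^2s'^2\langle Ph_4^j,h_4^k\rangle .$$
Taking $ss'$ small and of either sign gives $\langle Ph_3^j,h_3^k\rangle=0$. The projection $P$ is thus diagonal on the $h_3^j$.

If $W_3\ne0$, some $h_3^j$ therefore belongs to $W$, and (2) gives $Q_W(h_1^j,h_2^j)=1$, a contradiction. So $W_3=0$, and closure under differentiation gives $W_k=0$ for all $k\ge3$. ∎

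## Appendix C. Proof of Proposition 3

**Step 1: normal form.** Fix $x_0\in U$, with peak function $f$. By Propositions 1 and 2, the restriction of $V$ to a neighborhood of $x_0$ has a basis made of $1$, centered coordinates $x=(x^1,\dots,x^r)$, and functions
$$q_j=\tfrac12|x^j|^2+c_j(x)+O(|x|^4),$$
where $c_j$ is a cubic form. Comparing Taylor expansions of order two shows that $f=f(x_0)-\sum q_j$ near $x_0$.

Let $H_j(\zeta)$ be the Hessian of $q_j$ at a nearby point $x=\zeta$, and let $H=\sum H_j$. Propositions 1 and 2 also apply at $\zeta$. They give an $H$-orthogonal decomposition into $r$ subspaces $D_k(\zeta)$, on each of which every $H^{-1}H_j$ is scalar.

The operator $\sum_j jH^{-1}H_j$ has $r$ distinct eigenvalues at $0$. Near $0$, its eigenspaces are therefore exactly the $D_k(\zeta)$, and they depend smoothly on $\zeta$. We label them so that $D_k(0)$ is block $k$. Up to order, they are determined by the span of the $H_j(\zeta)$, and so do not depend on the center $x_0$.

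Let $b,b'$ be sections of $D_k,D_l$, with $k,l\ne j$. Then $H_j(b,b')=\delta_{kl}\lambda_{jk}H(b,b')$, where $\lambda_{jk}$ is smooth and vanishes at $0$. Since $b(0)$ and $b'(0)$ lie in the kernel of $H_j(0)$, differentiating at $0$ in any direction $e$ gives
$$D^3c_j(e,b,b')=\delta_{kl}\,(\partial_e\lambda_{jk})\,\langle b,b'\rangle .$$
Thus no monomial of $c_j$ involves two different blocks other than $j$. Using also the symmetry argument of Appendix B when $e,b,b'$ lie in the same block, we get
$$c_j=\bar c_j(x^j)+\sum_{k\ne j}\Big(\langle S_{jk}(x^k)x^j,x^j\rangle+\langle w_{jk},x^j\rangle|x^k|^2+\beta_{jk}(x^k)^3\Big).$$
Here $S_{jk}(x^k)$ is a symmetric matrix depending linearly on $x^k$, and the term in $\beta_{jk}$ is present only if $n_k=1$. Replacing $x^j$ by $x^j+2\sum_{k\ne j}w_{jk}q_k$, whose components still belong to $V$, we may assume that all $w_{jk}$ vanish.

**Step 2: curvature of mixed planes.** Let $e^{\ell(x)}$ be the density of $p_\theta$ in a small coordinate box $O$. Follow the concentrating ray from $\theta$, with $\varepsilon=t^{-1/2}$, and define
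$$\Phi_\varepsilon(\xi,\tau)=\log\int_{O/\varepsilon}\exp\Big(\langle\xi,z\rangle-\sum_j\tau_j\frac{q_j(\varepsilon z)}{\varepsilon^2}+\ell(\varepsilon z)\Big)dz .$$
All derivatives below are taken at $\xi=0$, $\tau=(1,\dots,1)$. By (3), the tensors $\gamma=D^2\Phi_\varepsilon$ and $C=D^3\Phi_\varepsilon$ are the cumulants of the statistics $(x/\varepsilon,-q/\varepsilon^2)$, up to $O(\varepsilon^\infty)$. By Appendix A, up to the same error,
$$Q(u,v)=\gamma^{-1}\big(C(u,v,\cdot),C(u,v,\cdot)\big)-\gamma^{-1}\big(C(u,u,\cdot),C(v,v,\cdot)\big). \tag{5}$$

For $O$ small and $\tau$ near $(1,\dots,1)$, we have $\sum\tau_jq_j\ge|x|^2/4$ on $O$. We may therefore expand $\Phi_\varepsilon$ in $\varepsilon$ under the integral, uniformly with its derivatives near the base point. Up to a constant, its limit is
$$\Phi_0=\sum_j\Big(\frac{|\xi^j|^2}{2\tau_j}-\frac{n_j}2\log\tau_j\Big).$$

From now on, block $j$ also denotes the variables $(\xi^j,\tau_j)$. For a constant vector $u=(a,s)$ in block $j$, define $\hat u$ by $D^2\Phi_0(\hat u,\cdot)=D^3\Phi_0(u,u,\cdot)$. Explicitly,
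$$\hat u=\big(-2sa,\ -2(|a|^2/n_j+s^2)\big).$$
Let $v=(b,s')$ lie in a block $k\ne j$.

Suppose that, with $\delta=\varepsilon$ or $\delta=\varepsilon^2$, and in the sense of derivatives,
$$\Phi_\varepsilon=(\text{a sum of functions of single blocks})+\delta\chi+o(\delta).$$
Then $C(u,v,\cdot)=O(\delta)$, so the first term of (5) is $O(\delta^2)$. The second term has three contributions of order $\delta$. They come from the block $k$ part of $C(u,u,\cdot)$, the block $j$ part of $C(v,v,\cdot)$, and the $(j,k)$ part of $\gamma^{-1}$. Adding them gives
$$Q(u,v)=-\delta\,\mathcal L\chi+o(\delta),\qquad \mathcal L=\partial_u^2\partial_{\hat v}+\partial_{\hat u}\partial_v^2-\partial_{\hat u}\partial_{\hat v}. \tag{6}$$
The curvature assumption therefore implies $\mathcal L\chi\ge0$ for all $a,s,b,s'$.

The operator $\mathcal L$ annihilates any function that is independent of block $j$ or of block $k$. For functions $G$ of block $j$ and $F$ of block $k$,
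$$\mathcal L(GF)=\partial_u^2G\;\partial_{\hat v}F+\partial_{\hat u}G\;(\partial_v^2F-\partial_{\hat v}F).$$
We will use the following values, and their analogues for $v$.

| $G(\xi,\tau)$ | $\partial_u^2G$ | $\partial_{\hat u}G$ |
|---|---|---|
| $\langle S\xi,\xi\rangle/\tau$ | $2\langle Sa,a\rangle$ | $0$ |
| $\tau$ | $0$ | $-2(\langle a,a\rangle/n_j+s^2)$ |
| $\langle w,\xi\rangle/\tau$ | $-2s\langle w,a\rangle$ | $-2s\langle w,a\rangle$ |
| $\xi^3/\tau^3+3\xi/\tau^2$ (if $n_j=1$) | $-12sa$ | $-6sa$ |

**Step 3: the mixed cubic terms vanish.** We have $\Phi_\varepsilon=\text{const}+\Phi_0+\varepsilon\chi+O(\varepsilon^2)$ with
$$\chi=E\Big[d\ell_0(z)-\sum_j\tau_jc_j(z)\Big],$$
where the $z^j\sim\mathcal N(\xi^j/\tau_j,I/\tau_j)$ are independent. Up to functions of single blocks, $\chi$ is minus the sum over ordered pairs $j\ne k$ of
$$\chi_{jk}=\frac{\langle S_{jk}(\xi^k)\xi^j,\xi^j\rangle}{\tau_j\tau_k}+\beta_{jk}\,\tau_j\Big(\frac{(\xi^k)^3}{\tau_k^3}+\frac{3\xi^k}{\tau_k^2}\Big).$$
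For $u,v$ as above, $\mathcal L\chi=-\mathcal L\chi_{jk}-\mathcal L\chi_{kj}$. The table gives
$$\mathcal L\chi_{jk}=-4s'\langle S_{jk}(b)a,a\rangle+12\beta_{jk}\,s'b\,(|a|^2/n_j+s^2).$$
This expression is even in $a$ and odd in $b$. Symmetrically, $\mathcal L\chi_{kj}$ is odd in $a$ and even in $b$.

So $\mathcal L\chi$ changes sign under $(a,b)\mapsto(-a,-b)$. Being nonnegative, it vanishes identically, and so does its part that is odd in $b$. Taking $a=0$ gives $\beta_{jk}=0$, and then $S_{jk}=0$. We have shown that, at every point of $U$, the normal form can be chosen so that
$$q_j=\tfrac12|x^j|^2+\bar c_j(x^j)+O(|x|^4). \tag{7}$$

**Step 4: the statistics split.** By (7), $H^{-1}H_j$ is the projection onto block $j$ up to $O(|\zeta|^2)$. Hence $D_j(\zeta)$ is spanned by vector fields $\partial_i+O(|\zeta|^2)$, whose brackets vanish at the center. Any point can serve as the center, so every sum of the distributions $D_j$ is involutive. By the Frobenius theorem, $\bigoplus_{k\ne j}D_k$ has $n_j$ independent first integrals $y^j$. Together they form a chart $y=(y^1,\dots,y^r)$, which we restrict to a box.

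Let $\bar V$ be the restriction of $V$ to this box, modulo constants. Consider the following smooth subbundles of $\bar V$:

- $Z_k(\zeta)$ consists of the $v$ whose differential at $\zeta$ vanishes on $D_k(\zeta)$.
- $N_j(\zeta)$ is the line of the $v$ that are critical at $\zeta$ and whose Hessian vanishes on all $D_k(\zeta)$, $k\ne j$.

Write $v=\langle\alpha,x\rangle+\sum\lambda_mq_m$. By (7), the equations of $Z_k(\zeta)$ are $\alpha^k+\lambda_k\zeta^k=0$, up to coefficients that are $O(|\zeta|^2)$. For $v\in N_j(\zeta)$ with $\lambda_j=1$, evaluating the Hessian on $D_k(\zeta)$ gives $\lambda_k=O(|\zeta|^2)$ for $k\ne j$. Thus $N_j(\zeta)$ is spanned by
$$q_j-\langle\zeta^j,x^j\rangle+O(|\zeta|^2). \tag{8}$$
At the center, $Z_j$ and $N_j$ therefore have zero derivative along $D_k$ for $k\ne j$. Since the center is arbitrary, both depend only on $y^j$.

For $k\ne j$, we have $N_j(y^j)\subset Z_k(y^k)$ by definition, and $y^j$ and $y^k$ vary independently. So each $Z_k(y^k)$ contains the span of all the lines $N_j(y^j)$. By (8) and its first derivatives at $0$, this span contains $q_j$ and the components of $x^j$. These functions therefore depend only on $y^j$, and $q_j$ is locally a function of $x^j$.

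**Step 5: the measure splits.** At any point of the product neighborhood, a peak function is an affine function minus a combination of the $q_j$ with positive coefficients. After affine changes within each factor, we are in the setting of Step 2 with $q_j=q_j(x^j)$ exactly. Write
$$\ell(x)=\sum_j\ell_j(x^j)+\sum_{j<k}\langle B_{jk}x^j,x^k\rangle+O(|x|^3).$$
Then (6) applies with $\delta=\varepsilon^2$ and $\chi=\sum_{j<k}\langle B_{jk}\xi^j,\xi^k\rangle/(\tau_j\tau_k)$. For $j<k$, the table gives
$$\mathcal L\chi=4ss'\langle B_{jk}a,b\rangle .$$
This is nonnegative for all choices only if $B_{jk}=0$.

The mixed second derivatives of $\ell$ thus vanish throughout the neighborhood. The log-density of $\nu$ differs from $\ell$ by an element of $V$, so it is also a sum of functions of single blocks. ∎

## Appendix D. Proof of Theorem 1

**(b) implies (a).** The log-partition function is the sum of those of the factors, so the metric is a product. A concentrating ray projects to a concentrating ray in each factor.

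Near a peak of a hypersurface family, $V^{(2)}(x)$ is a line and $V^{(3)}(x)=0$. The peak is therefore regular, and $W$ is spanned by the affine functions and $|z|^2$. By Proposition 1, the curvature tensor of the $j$-th factor converges to that of the isotropic normal family, of constant curvature $-1/(2n_j)$. For large $t$, each factor is negatively curved, and the product is nonpositively curved.

**(a) implies (b).** Identify $X$ with the closed submanifold $M=T(X)$.

We first find an open set of peaks. Since the closed convex hull of $M$ contains no line, there are constants $c,c'>0$ and a nonempty open set of vectors $\eta$ such that $\langle\eta,y\rangle\le c'-c|y|$ on $M$. For these $\eta$, the function $\langle\eta,\cdot\rangle$ attains its maximum on $M$.

The maximal value is convex in $\eta$, hence differentiable almost everywhere, and the maximizer is unique at each point of differentiability. By Sard's theorem, $\langle\eta,\cdot\rangle$ is also a Morse function on $M$ for almost every $\eta$. A vector with both properties defines a peak $x_0$.

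By the uniform bound and the implicit function theorem, each nearby $\eta$ defines a peak $x(\eta)$. The map $\eta\mapsto x(\eta)$ is a submersion, because differentials of linear functions fill $T^*_{x_0}M$. The peaks thus contain a nonempty open set, and so do the regular peaks.

Apply Proposition 3. By analyticity, no nonzero element of $V$ vanishes on an open set. So, up to constants, the functions $\pi_j=(x^j,q_j)$ are linear coordinates $\mathbb R^d=\prod\mathbb R^{n_j+1}$.

The restriction of $\pi_j$ to $M$ has rank $n_j$ on an open set, hence rank at most $n_j$ everywhere. These ranks add up to at least $n=\sum n_j$, so they are all constant. By the constant rank theorem, $M$ is everywhere locally a product of hypersurfaces of the $\mathbb R^{n_j+1}$.

Give $M$ the metric induced by the Euclidean product structure. It is complete, since $M$ is closed, and the local factors define orthogonal parallel distributions. By the theorem of de Rham (1952), the universal cover of $M$ is the Riemannian product of the leaves of these distributions. On this cover, $\pi_j$ depends only on the $j$-th variable. Hence $M=\prod M_j$, with $M_j=\pi_j(M)$.

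Each $M_j$ is connected. It is identified with a fiber of the constant rank map $(\pi_k)_{k\ne j}$, so it is a closed analytic hypersurface.

Finally, the log-density of $\nu$ with respect to the product volume is analytic. Its mixed derivatives between different factors vanish on an open set by Proposition 3, hence everywhere. So $\nu=\bigotimes\nu_j$. The factors inherit from $(M,\nu)$ the linear independence of the statistics, a nonempty parameter space, and the absence of lines in the convex hull. ∎

## Appendix E. Proof of Theorem 2

**(c) implies (b).** For each internal node $S$, with $n_S+1$ children, consider the proportions $x_A/x_S$ of its children $A$. They define a diffeomorphism from the simplex onto a product of simplices, and their logarithms together with $1$ span $V_{\mathcal T}$.

In these variables, the Lebesgue measure has density proportional to $\prod_Sx_S^{n_S}$, whose logarithm lies in $V_{\mathcal T}$. The family is therefore a product of Dirichlet families. Each of these is a Hadamard manifold (Le Brigant et al., 2021, Theorems 6 and 10), and so is the product. We also see that $\dim V_{\mathcal T}=1+\sum_S(n_S+1)$.

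Clearly (b) implies (a). It remains to show that **(a) implies (c)**.

Every point $x^\circ$ is a peak, for $f=\sum x_i^\circ\log x_i$. Take $x^\circ$ regular, and let $y=(y^1,\dots,y^r)$ be the coordinates given by Proposition 3 on a box $O$ centered at $x^\circ$. On $O$ we have $V=\mathbb R\oplus V_1\oplus\dots\oplus V_r$, where $V_j$ has dimension $n_j+1$ and consists of functions of $y^j$ vanishing at $0$. Since $\log x_i\in V$,
$$x_i=x_i^\circ\prod_ja_i^j(y^j),\qquad\log a_i^j\in V_j. \tag{9}$$

**Each factor defines a partition.** On $\mathbb R^{n+1}$, let $\langle a,c\rangle_x=\sum x_ia_ic_i$. Fix $j$, and set $a=a^j(y^j)$ and $c=\prod_{k\ne j}a^k(y^k)$, the product being taken componentwise. We have $\langle a,c\rangle_{x^\circ}=1$ for all $y$. Since $a$ and $c$ vary independently and both take the value $\mathbf 1$, the vectors $\mathbf 1$, $a-\mathbf 1$ and $c-\mathbf 1$ are mutually orthogonal.

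The maps $a$ and $c$ are immersions, of ranks $n_j$ and $n-n_j$. So the values of $a-\mathbf 1$ span a space $G_j$ of dimension exactly $n_j$, and fill a neighborhood of $0$ in it.

The coordinates restrict to linear forms $\lambda_0,\dots,\lambda_n$ on $G_j$. They span its dual and satisfy $\sum x_i^\circ\lambda_i=0$. Hence at least $n_j+1$ distinct nonzero forms occur among them.

For distinct nonzero forms $\lambda$, the functions $\log(1+\lambda)$ are linearly independent, because on a generic line their derivatives have distinct poles. The functions $\log(1+\lambda_i)=\log a_i^j$ lie in $V_j$, so exactly $n_j+1$ distinct nonzero forms occur.

Grouping the indices with the same nonzero form gives a partition $\mathcal P_j$ of a set $S_j$ into $n_j+1$ parts. The vector $a^j$ equals $1$ outside $S_j$ and is constant on each part.

**The partitions are nested.** At any $x\in O$, the derivatives of $(\log x_i)_i$ along $y^j$ form a space $G_j(x)$ of dimension $n_j$. Its elements vanish outside $S_j$, are constant on the parts, and are $x$-orthogonal to $\mathbf 1$. By dimension, $G_j(x)$ contains all such vectors. In particular, it contains $\mathbf 1_A/x_A-\mathbf 1_{A'}/x_{A'}$ for $A,A'\in\mathcal P_j$.

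Differentiating $\sum x_i=1$ along $y^j$ and $y^k$ shows that $G_j(x)$ and $G_k(x)$ are $x$-orthogonal for $j\ne k$. For distinct $A,A'\in\mathcal P_j$ and distinct $B,B'\in\mathcal P_k$, this gives
$$x_{A\cap B}\,x_{A'}x_{B'}+x_{A'\cap B'}\,x_Ax_B=x_{A\cap B'}\,x_{A'}x_B+x_{A'\cap B}\,x_Ax_{B'}. \tag{10}$$
This equation is homogeneous and holds on an open subset of the simplex, so it is a polynomial identity.

Suppose that $S_j$ meets $S_k$, and fix $A,B$ and $i\in A\cap B$. The coefficient of $x_i^2$ in (10) gives $A'\cap B'=\emptyset$. For $l\in A'$ and $m\in B'$, the coefficient of $x_ix_lx_m$ then gives
$$1=\mathbf 1_A(m)+\mathbf 1_B(l).$$
This holds for all $l\in S_j\setminus A$ and $m\in S_k\setminus B$, so both terms are constant. Up to exchanging $j$ and $k$, we have $B'\subset A$ and $A'\cap B=\emptyset$ for all $A',B'$. Then (10) reduces to $x_{A\cap B}=x_B$, and $S_k\subset A$.

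Thus $S_j$ and $S_k$ are either disjoint, or one of them lies in a part of the other.

**Identification of the statistics.** The sets $S_j$, their parts, the singletons and the full set therefore form a tree $\mathcal T$, in which the children of $S_j$ are its parts. In a tree with $n+1$ leaves, the positive numbers $n_S$ add up to $n$. The distinct nodes $S_j$ already contribute $\sum n_j=n$, so there are no other internal nodes.

Varying $y^k$ rescales each part of $S_k$ and fixes the coordinates outside $S_k$, hence also fixes $x_{S_k}$. By nestedness, it fixes $x_A/x_{S_j}$ for all $A\in\mathcal P_j$ when $j\ne k$. Setting these $y^k$ to zero in (9) gives
$$\frac{x_A}{x_{S_j}}=\frac{x^\circ_A}{x^\circ_{S_j}}\,a_i^j(y^j),\qquad i\in A\in\mathcal P_j .$$
So $V_{\mathcal T}|_O\subset V|_O$. Both spaces have dimension $1+n+r$, so they are equal.

**From local to global.** Let $\mathcal S$ be the span of $1$ and of the $\log x_A$ for all nonempty sets $A$, and let $v\in V$. Near each regular point, $v$ coincides with an element of $\mathcal S$.

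Fix any point of the simplex. Since $\mathcal S$ is a finite-dimensional space of analytic functions, the jet map of some finite order is injective on $\mathcal S$ at this point, and hence on a ball around it. It has a left inverse depending smoothly on the point.

Applying this inverse to the jets of $v$ gives a smooth map from the ball to $\mathcal S$. This map is locally constant on a dense open set, so it is constant, and $v$ coincides on the ball with a single element of $\mathcal S$. All elements of $V$ are therefore analytic, and $V|_O=V_{\mathcal T}|_O$ implies $V=V_{\mathcal T}$.

For $n=1$ there is only one tree, which gives the beta family. ∎
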